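# The Cost of the Seed in Locally Private Sparse Vector Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse vector aggregation, $n$ clients hold $k$-sparse vectors in $[-1,1]^d$, and a server estimates their mean under local differential privacy (LDP). Zhou, Wang, Chan, Fanti and Shi obtained nearly optimal $L_\infty$ error under user-level $\epsilon$-LDP with reports of $O(\log k+\lambda)$ bits, where $\lambda$ is the seed length of a pseudorandom function. We ask how short the reports can be when the seed is counted, that is, when shared randomness is not free.

For $\alpha\le 1/10$ and $d\ge k/\alpha^2$, we prove that worst-case error $\alpha$ forces some client to exchange
$$\log_2\frac{k\log(d/k)}{\alpha^2}-\log_2\log\frac1\alpha-O(1)$$
bits, even with interaction and without privacy. Conversely, for $\epsilon\le1$ and $\epsilon^2n>1$, one private report of $\lceil\log_2(\epsilon^2n)\rceil$ bits gives error $O(\sqrt{k\log d/(\epsilon^2n)})$. This mechanism uses a fixed table and no cryptographic assumption. If $d\ge\max(k^2,\epsilon^2n)$ and this error is below a small constant, the report length is optimal to within $\log_2\log(\epsilon^2 n)+O(1)$ bits.

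The lower bound rests on a direct-sum version of Alon's rank theorem. In the same range of $\alpha$ and $d$, this also determines two classical quantities up to a factor $O(\log(1/\alpha))$: the space of one-probe membership schemes with error $\alpha$, and the number of measurements for deterministic $(1+\alpha)$-approximate $\ell_1/\ell_1$ sparse recovery.

## 1 Introduction

Many tasks in federated analytics amount to averaging vectors held by different clients. Client $i\in[n]$ has a vector $v_i\in[-1,1]^d$, and the server wants $\bar v=\frac1n\sum_i v_i$. Often the coordinates index a huge universe, such as all URLs, and each client touches at most $k$ of them. *User-level* LDP protects a client's whole vector, while *event-level* LDP protects any one coordinate.

Throughout, $0<\epsilon\le1$, $d\ge2$, and $\log$ is the natural logarithm. We write
$$N=\epsilon^2n,\qquad \alpha_0=\sqrt{\frac{k\log(2d)}{N}}.$$
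Zhou et al. [17] proved that non-interactive user-level mechanisms have $L_\infty$ error $\Omega(\min\{1,\sqrt{k\log(d/k)/N}\})$. This is $\Omega(\alpha_0)$ when $d\ge k^2$ and $\alpha_0\le1$. They also achieved error $O(\alpha_0\sqrt{\log n})$ with reports of $O(\log k+\lambda)$ bits.

**The seed.** The term $\lambda$ pays for the key of a pseudorandom function (PRF), which describes the client's hash functions. Later mechanisms improve the error or shorten the data-dependent part of the report [15, 16], but they do not count the randomness that client and server must share. We ask:

> *With all randomness accounted for, how many bits must a client exchange for the server to estimate a sparse mean with optimal error?*

### 1.1 Our Contributions and Results

For large universes, the answer at user level is $\log_2(\epsilon^2n)$, up to an additive doubly logarithmic term. The sparsity and the universe size drop out of the leading term. Below, *error* means expected $L_\infty$ error on the worst input.

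**Upper bounds: short reports without a PRF.**

**Theorem 1 (Short reports).** *For every integer $b\ge1$, there is a non-interactive user-level $\epsilon$-LDP mechanism with $b$-bit reports, no shared randomness, and error at most*
$$9\sqrt{\frac{k\log(2d)}{N}}+9\sqrt{\frac{k\log(2d)}{2^b}}.$$

This mechanism uses a table of $2^{b-1}d$ bits, and each client solves a linear program. The table is fixed once and works for all inputs, including inputs chosen with knowledge of it. Slightly longer reports allow running time polylogarithmic in $d$.

**Theorem 2 (Efficient mechanisms).** *Suppose $\alpha_0\le1/2$, and let $\Lambda=\lceil\log d/\log(1/\alpha_0)\rceil$. There are non-interactive user-level $\epsilon$-LDP mechanisms with no shared randomness and error $O(\alpha_0)$ whose reports have the following lengths:*

- *(a) $\log_2N+2\log_2\Lambda+O(1)$, using a fixed table of $O(k\log^2d)$ bits;*
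- *(b) $\log_2N+O(\log(k\log 2d))=O(\log N)$, using no table;*
- *(c) for $k=1$, $\log_2(N/\log 2d)+2\log_2\Lambda+O(1)$, using no table.*

*Computing a report, or decoding one coordinate from it, takes time $\mathrm{poly}(k,\log d,\log N)$.*

**Lower bound on communication.** A protocol has *cost* $b$ if each client sends and receives at most $b$ bits in total, including any shared randomness. Section 3 gives the exact definition.

**Theorem 3 (Lower bound).** *Let $0<\alpha\le1/10$ and $d\ge k/\alpha^2$. Consider a protocol of cost $b$, possibly interactive and not necessarily private. Suppose that $\mathbf E|\hat v_x-\bar v_x|\le\alpha$ for every coordinate $x$ and all binary $k$-sparse inputs. Then*
$$2^b\ \ge\ \frac{k\log(d/k)}{1000\,\alpha^2\log(1/\alpha)}.$$
*The same conclusion holds if, instead, $|\hat v_x-\bar v_x|\le\alpha-3/\sqrt n$ with probability at least $2/3$ for each such coordinate and input.*

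**Corollary 4.** *Suppose $18\alpha_0\le\alpha\le1/10$ and $d\ge\max(k^2,k/\alpha^2)$. The least cost $b^*$ of a user-level $\epsilon$-LDP protocol with error at most $\alpha$ satisfies*
$$\log_2\frac{k\log 2d}{\alpha^2}-\log_2\log\frac1\alpha-12\ \le\ b^*\ \le\ \log_2\frac{k\log 2d}{\alpha^2}+10 .$$

For $\alpha=\Theta(\alpha_0)$, the leading term is $\log_2N+O(1)$. We do not close the gap of $\log_2\log(1/\alpha)$ bits in general, but both ends occur up to an additive constant. The upper end occurs for constant $\alpha$. By Theorem 2(c), the lower end occurs when $k=1$, $N\le d\le N^{O(1)}$ and $\alpha$ is a large constant multiple of $\alpha_0$.

Since Theorem 3 makes no privacy assumption, it also applies at event level. There the optimal error is of order $\sqrt{\log d/N}$ [4, 17]. Suppose a protocol has error of this order and at most $1/10$, and $d\ge\max(k^2,kN)$. Then its cost is at least $\log_2(kN)-\log_2\log N-O(1)$.

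| Result | Requirement or scope | Bits per client |
|---|---|---|
| Zhou et al. [17] | PRF; error $O(\alpha_0\sqrt{\log n})$ | $O(\log k+\lambda)$ |
| Theorem 1 | fixed table | $\lceil\log_2N\rceil$ |
| Theorem 2(b) | fully explicit | $O(\log N)$ |
| Lower bound of [1] | $k=1$, constant $\epsilon$, non-interactive | $\Omega(\min\{\log n,\log d\})$ |
| Theorem 3 | all $k$, interactive | $\ge\log_2N-\log_2\log\frac1{\alpha_0}-O(1)$ |

*Table 1: Communication for user-level error $O(\alpha_0)$, when $d\ge\max(k^2,N)$ and $\alpha_0$ is below a small constant.*

**Additional contributions.** Theorem 3 comes from the following rank bound, whose case $k=1$ is a theorem of Alon [2].

**Theorem 5 (Direct sum for approximate rank).** *Let $0<\alpha\le1/5$, let $D\ge\alpha^{-2}$ be an integer, and let $X$ be a finite set with $|X|\ge kD$. Let $B$ be a real matrix whose rows are indexed by the $k$-subsets of $X$ and whose columns are indexed by $X$. If $|B_{S,x}-\mathbf 1[x\in S]|\le\alpha$ for all $S$ and $x$, then*
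$$\operatorname{rank}B\ \ge\ \frac{k\log D}{52\,\alpha^2\log(1/\alpha)}.$$

It has two consequences outside privacy.

**Corollary 6.** *Let $0<\alpha\le1/10$ and $d\ge k/\alpha^2$. Each of the following requires $r=\Omega\big(\frac{k\log(d/k)}{\alpha^2\log(1/\alpha)}\big)$.*

- *(a) Storing any $k$-subset of $[d]$ in $r$ bits, so that a randomized algorithm reading one bit answers each membership query with error probability at most $\alpha$.*
- *(b) A matrix $A\in\mathbb R^{r\times d}$ and a deterministic decoder such that, for all $y\in\mathbb R^d$,*
$$\|\mathrm{Dec}(Ay)-y\|_1\le(1+\alpha)\min_{\|y'\|_0\le k}\|y-y'\|_1 .$$

Both problems have upper bounds of $O(k\log d/\alpha^2)$ [6, 10], and the standard expander constructions give $\log(d/k)$ in place of $\log d$. For (a), the lower bound of Buhrman, Miltersen, Radhakrishnan and Venkatesh [6] is $\Omega\big(\frac{k\log d}{\alpha\log(1/\alpha)}\big)$ for large $d$, so we gain a factor $1/\alpha$. For (b), the best earlier lower bound we know is $\Omega(k/\alpha^2+k\log(d/k)/\alpha)$, due to Nelson, Nguyễn and Woodruff [13].

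The connection with sparse recovery is exact when all clients behave alike. Let $\|y\|_{(k)}$ be the sum of the $k$ largest absolute entries of $y$. The best *null space constant* attainable with $r$ measurements is
$$\kappa(r)=\inf_{A\in\mathbb R^{r\times d}}\ \sup\{\|y\|_{(k)}:\ Ay=0,\ \|y\|_1\le1\}.$$

**Theorem 7.** *Fix $d$, $k$, $\epsilon$ and an integer $M\ge2$. Consider non-interactive user-level $\epsilon$-LDP mechanisms without shared randomness, in which all clients use the same randomizer with $M$ possible reports. As $n\to\infty$, their optimal error tends to $\kappa(M-1)$.*

## 2 Technical Roadmap

This section is informal. The proofs are in Sections 4 and 5 and the appendices.

### 2.1 Warmup: One Item per Client

Without shared randomness, a client's behavior on input $v$ is a fixed vector of $2^b$ probabilities. Suppose no affine function of this vector approximates $v_x$. By duality, two input distributions then induce identical behavior while giving $v_x$ different means. Adding more clients does not help the server tell them apart.

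Accuracy therefore requires a matrix of rank about $2^b$ that approximates the membership matrix. For $k=1$ the membership matrix is the identity, and Alon's theorem applies. Conversely, a code with nearly orthogonal codewords gives a mechanism.

### 2.2 Our Upper Bounds

**Strawman: subsample the seeds.** Newman's argument [14] fixes a random list of $m$ hash functions in advance. A sketch estimate has variance about $k$, and the list must work for about $d^k$ inputs. This gives $m\approx k^2\log d/\alpha^2$, which is too large by a factor $k$.

**Our approach.** We fix a list of sign vectors, but let the client choose its responses to the entire list jointly. Duality shows that good responses exist once $m\approx k\log d/\alpha^2$. In the efficient version, the client makes this choice by computing a bipartite matching.

### 2.3 Our Lower Bound

**Strawman: add up $k$ ranks.** Split the universe into $k$ blocks and apply Alon's theorem to each. The resulting ranks need not add, because all blocks may use the same column space. Nor can we assume that the encoding of a set is the sum of the encodings of its items.

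**Our approach.** Alon's proof raises each entry to a power $p$. We multiply $k$ such powers, one from each block. The resulting matrix is indexed by pairs of sets, and its rank is exponential in $pk$. Its columns are all polynomials of degree $pk$ in the *same* $r$ variables, where $r$ is the original rank. These polynomials span a space of dimension about $(er/pk)^{pk}$. The $k$ in this denominator is the factor we gain.

### 2.4 Additional Related Work

**Randomness in LDP.** Acharya and Sun [1] showed that single-item frequency estimation needs logarithmically many bits without public coins. Our use of indistinguishable input distributions builds on their approach. Bassily and Smith [4] reduced reports to one bit when public coins are free. Feldman and Talwar [8] compress general local randomizers under cryptographic assumptions.

**Approximate rank.** Bounding private-coin communication by approximate rank is a standard method. Lalonde, Mande and de Wolf [12] matched the bound that Alon's theorem gives for two-party equality, also up to a $\log\log(1/\alpha)$ term. Removing the factor $\log(1/\alpha)$ from Theorem 5 for $k=1$ and large $D$ would prove that the Gilbert–Varshamov rate is optimal, up to a constant, for $\alpha$-balanced binary codes.

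**Ingredients of the mechanisms.** Lemma 10 below is a bounded-coefficient form of the width estimates of Kashin [11] and of Garnaev and Gluskin [9]. Kashin representations have been used for LDP before [7]. Theorem 2 combines the bins and signs of [17] with expander-based storage as in [6] and small-bias codes as in [3].

## 3 Preliminaries and Definitions

### 3.1 Sparse Vector Mean Estimation

Let $\mathcal V=\{v\in[-1,1]^d:\|v\|_0\le k\}$, where $1\le k\le d$. The error of a protocol with output $\hat v$ is
$$\sup_{v_1,\dots,v_n\in\mathcal V}\mathbf E\|\hat v-\bar v\|_\infty .$$
A protocol is *user-level $\epsilon$-LDP* if replacing one client's vector multiplies the probability of any set of transcripts by at most $e^\epsilon$. It is *non-interactive* if each client sends a single report and receives nothing. Running times count an arithmetic operation on an input value, or a biased coin toss, as one step.

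### 3.2 Communication Cost

The parties are the clients, the server, and any number of helpers who hold no input. They have independent private coins.

A client's *local transcript* records everything it sends or receives, including order and addressing when these vary. Its actions depend only on its input, its coins and its local transcript so far.

**Definition (Cost).** A protocol has *cost* $b$ if each client's local transcript takes at most $2^b$ values over all executions.

In particular, a seed counts toward the cost whether it is uploaded, downloaded or dealt in advance by a helper.

## 4 Sparse Vector Mean Estimation without Shared Randomness

### 4.1 Algorithm

All of our mechanisms follow one template. Fix vectors $g_1,\dots,g_m\in\mathbb R^d$ and an encoder $f:\mathcal V\to[-1,1]^m$ such that
$$\Big\|\frac1m\sum_{j=1}^m f_j(v)\,g_j-v\Big\|_\infty\le\rho\qquad\text{for all }v\in\mathcal V. \tag{1}$$

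> **Algorithm 1.**
>
> *Client $i$.* Draw $j_i\in[m]$ uniformly. Draw $z_i\in\{-1,1\}$ with mean $\epsilon f_{j_i}(v_i)/3$. Send $(j_i,z_i)$.
>
> *Server.* Output $\hat v=\dfrac{3}{\epsilon n}\displaystyle\sum_i z_i\,g_{j_i}$.

A report has $1+\lceil\log_2m\rceil$ bits.

### 4.2 Privacy Analysis

**Claim 8.** *Algorithm 1 is user-level $\epsilon$-LDP.*

*Proof.* On every input, each report has probability between $(1-\epsilon/3)/(2m)$ and $(1+\epsilon/3)/(2m)$. For $\epsilon\le1$, the ratio of these bounds is at most $1+\epsilon\le e^\epsilon$. ∎

### 4.3 Utility Analysis

**Lemma 9.** *Suppose $|g_j(x)|\le G$ for all $j,x$, and $\frac1m\sum_jg_j(x)^2\le V$ for all $x$. Then Algorithm 1 has error at most*
$$\rho+\min\left\{3G\sqrt{\frac{2\log 2d}{N}},\ \ 3\sqrt{\frac{2V\log 2d}{N}}+\frac{3G\log 2d}{\epsilon n}\right\}.$$

*Proof.* By (1), $\|\mathbf E\hat v-\bar v\|_\infty\le\rho$. The vectors $3z_ig_{j_i}/\epsilon$ are independent. Their coordinates are bounded by $3G/\epsilon$ and have second moments at most $9V/\epsilon^2$. Now apply Fact A.1. ∎

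**Lemma 10.** *For every $m$, there are $s_1,\dots,s_m\in\{-1,1\}^d$ and an encoder for which (1) holds with $g_j=2\sqrt k\,s_j$ and $\rho=6\sqrt{k\log(2d)/m}$.*

*Proof.* Let $s,s_1,\dots,s_m$ be independent uniform sign vectors, and let $\xi_1,\dots,\xi_m$ be independent signs. Facts A.2 and A.1 give
$$\mathbf E\sup_{\|y\|_1\le1}\Big(\mathbf E_s|\langle s,y\rangle|-\frac1m\sum_j|\langle s_j,y\rangle|\Big)\le2\,\mathbf E\Big\|\frac1m\sum_j\xi_js_j\Big\|_\infty\le2\sqrt{\frac{2\log 2d}{m}}.$$
Fix a list for which the supremum is at most the right-hand side. Khintchine's inequality gives $\|y\|_2\le2\,\mathbf E_s|\langle s,y\rangle|$. By homogeneity, for all $y\in\mathbb R^d$ and $v\in\mathcal V$,
$$\langle v,y\rangle\le\sqrt k\,\|y\|_2\le\frac1m\sum_j|\langle g_j,y\rangle|+\rho\|y\|_1 .$$
The right-hand side is the support function of the compact convex set
$$\Big\{\frac1m\sum_jf_jg_j:\ f\in[-1,1]^m\Big\}+[-\rho,\rho]^d .$$
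By the separating hyperplane theorem, this set contains $v$. A linear program finds the coefficients $f(v)$. ∎

*Proof of Theorem 1.* Take $m=2^{b-1}$ in Lemma 10 and use the first bound in Lemma 9 with $G=2\sqrt k$. Both error terms have coefficient $6\sqrt2<9$. ∎

### 4.4 Achieving Polynomial Time

We need two families of functions on $[d]$, which Appendix B constructs.

**Bins.** These are functions $h_1,\dots,h_\Delta:[d]\to[R]$, where $\Delta$ is even and $R=O(k)$. Writing $\Gamma(x)=\{(t,h_t(x)):t\in[\Delta]\}$, we require
$$\Big|\bigcup_{x\in S}\Gamma(x)\Big|\ge\frac{\Delta|S|}{2}\qquad\text{whenever }|S|\le k. \tag{2}$$

**Signs.** These are functions $s_1,\dots,s_J:[d]\to\{-1,1\}$ such that
$$\gamma(x,y):=\frac1J\sum_js_j(x)s_j(y)\in[-\alpha_0,\alpha_0]\qquad\text{whenever }x\ne y. \tag{3}$$

**Lemma 11.** *Such families give an instance of Algorithm 1 with $m=\Delta RJ$ and error $O(\alpha_0)$.*

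*Proof.* Let $S$ be the support of $v$, and make $\Delta/2$ copies of each element of $S$. By (2) and Hall's theorem, there are pairwise disjoint sets $M_y\subseteq\Gamma(y)$ of size $\Delta/2$, one for each $y\in S$. For $(t,c,j)\in[\Delta]\times[R]\times[J]$, define
$$g_{t,c,j}(x)=2R\,s_j(x)\,\mathbf 1[h_t(x)=c],\qquad f_{t,c,j}(v)=\sum_{y\in S}v_y\,s_j(y)\,\mathbf 1[(t,c)\in M_y].$$
Disjointness gives $|f_{t,c,j}(v)|\le1$. Moreover,
$$\frac1m\sum_{t,c,j}f_{t,c,j}(v)\,g_{t,c,j}(x)=\frac2\Delta\sum_{y\in S}v_y\,|M_y\cap\Gamma(x)|\,\gamma(x,y).$$
If $x\in S$, the term $y=x$ contributes exactly $v_x$. The other terms contribute at most $2\alpha_0$ in absolute value, because $\sum_y|M_y\cap\Gamma(x)|\le\Delta$. Thus (1) holds with $\rho=2\alpha_0$.

Lemma 9 applies with $G=2R$ and $V=4R$. Its second bound is $O(\alpha_0+\epsilon\alpha_0^2)=O(\alpha_0)$. ∎

The client only needs a matching in a graph of size $\mathrm{poly}(k,\Delta)$ and one entry of $f(v)$. Appendix B completes the proof of Theorem 2.

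## 5 Lower Bound

**Notation.** Fix a protocol of cost $b$ and a finite set $\mathcal V_0\subseteq\mathcal V$. Let $\tau$ be a possible local transcript of client $i$. Write $q_i(\tau,v)$ for the probability that this client, on input $v$ and fed the incoming messages of $\tau$, acts as recorded in $\tau$.

Let $F_i$ be the space of functions on $\mathcal V_0$ spanned by the functions $q_i(\tau,\cdot)$ and the constant $1$. Then $\dim F_i\le2^b+1$. Define
$$a_i(x)=\min_{\phi\in F_i}\ \max_{v\in\mathcal V_0}|\phi(v)-v_x|.$$

**Proof roadmap.** Lemma 12 shows that the numbers $a_i(x)$ are small on average in any accurate protocol. One client then supplies a low-rank approximation of the membership matrix on half the universe. Theorem 5 bounds its rank from below.

### 5.1 From Protocols to Approximation

**Lemma 12.** *Fix $x$. If either accuracy condition of Theorem 3 holds at $x$ for all inputs from $\mathcal V_0$, then $\frac1n\sum_ia_i(x)\le\alpha$.*

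*Proof.* Suppose $a_i(x)>0$. Fact A.3 gives a signed measure on $\mathcal V_0$ of $\ell_1$ norm one that annihilates $F_i$ and integrates $v_x$ to $a_i(x)$. Since it annihilates constants, it equals $\frac12(P_i^+-P_i^-)$ for two probability distributions $P_i^\pm$. Hence
$$\mathbf E_{P_i^+}q_i(\tau,v)=\mathbf E_{P_i^-}q_i(\tau,v)\ \text{ for all }\tau,\qquad \mathbf E_{P_i^+}v_x-\mathbf E_{P_i^-}v_x=2a_i(x). \tag{4}$$
If $a_i(x)=0$, any choice with $P_i^+=P_i^-$ satisfies (4).

An execution has given local transcripts $\tau_1,\dots,\tau_n$ exactly when these are mutually consistent and every party acts consistently with them. The parties' coins are independent. So for every set $O$ of outputs,
$$\Pr[\hat v\in O]=\sum_{\tau_1,\dots,\tau_n}w(\tau_1,\dots,\tau_n,O)\prod_iq_i(\tau_i,v_i),$$
where $w$ does not depend on the inputs.

Consider two experiments, which draw the inputs from $\prod_iP_i^+$ and from $\prod_iP_i^-$. By (4), the output has the same distribution in both. The means $\mu_+$ and $\mu_-$ of $\bar v_x$ in the two experiments differ by $\frac2n\sum_ia_i(x)$. It remains to show that $\mu_+-\mu_-\le2\alpha$.

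Under the first accuracy condition, $\mathbf E\hat v_x$ is within $\alpha$ of both means, which suffices.

Under the second, Chebyshev's inequality puts $\bar v_x$ within $3/\sqrt n$ of its mean with probability at least $8/9$. Each of the events $|\hat v_x-\mu_\pm|\le\alpha$ therefore has probability at least $5/9$ under the common output distribution. The two events must intersect, which again suffices. ∎

### 5.2 The Rank Bound

*Proof of Theorem 5.* Let $r=\operatorname{rank}B$, and write $B_{S,x}=\langle u_S,w_x\rangle$ with $u_S,w_x\in\mathbb R^r$. Choose disjoint blocks $X_1,\dots,X_k\subseteq X$ of size $D$. A *transversal* is a set $S=\{s_1,\dots,s_k\}$ with $s_j\in X_j$ for each $j$. Put
$$\beta=\frac{\alpha}{1-\alpha}\le\frac14,\qquad p=\left\lfloor\frac{\log D}{2\log(1/\beta)}\right\rfloor .$$
Since $D\ge\alpha^{-2}\ge\beta^{-2}$, we have $p\ge1$. Consequently,
$$\beta^{2p}\ge\frac1D\qquad\text{and}\qquad p\ge\frac{\log D}{4\log(1/\alpha)}. \tag{5}$$

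Define a $D^k\times D^k$ matrix, indexed by transversals $S=\{s_j\}$ and $T=\{t_j\}$, by
$$C_{S,T}=\prod_{j=1}^k\left(\frac{B_{S,t_j}}{B_{S,s_j}}\right)^{p}.$$
Each $B_{S,s_j}$ is at least $1-\alpha$, so $C$ is well defined.

*The rank of $C$ is large.* The diagonal entries of $C$ equal $1$. If $t_j\ne s_j$, then $t_j\notin S$, so the $j$-th ratio has absolute value at most $\beta$. Summing over each block separately gives
$$\sum_TC_{S,T}^2\le(1+D\beta^{2p})^k\le(2D\beta^{2p})^k .$$
By Fact A.4,
$$\operatorname{rank}C\ge\frac{(\operatorname{tr}C)^2}{\|C\|_F^2}\ge\frac{D^{2k}}{D^k(2D\beta^{2p})^k}=2^{-k}\beta^{-2pk}. \tag{6}$$

*The rank of $C$ is small.* The denominators depend only on $S$, so removing them rescales the rows and preserves the rank. After this rescaling, column $T$ lists the values at the points $u_S$ of the polynomial
$$u\mapsto\prod_{j=1}^k\langle u,w_{t_j}\rangle^p .$$
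This polynomial is homogeneous of degree $pk$ in $r$ variables. Therefore
$$\operatorname{rank}C\le\binom{r+pk-1}{pk}\le\left(e\Big(1+\frac r{pk}\Big)\right)^{pk}. \tag{7}$$

*Comparing the bounds.* Taking $pk$-th roots in (6) and (7) gives $e(1+r/(pk))\ge\beta^{-2}/2$. We have $\beta^{-2}\ge16$ and $\beta^{-2}\ge16/(25\alpha^2)$, so
$$\frac r{pk}\ge\Big(\frac1{2e}-\frac1{16}\Big)\beta^{-2}\ge\frac1{13\alpha^2}.$$
The lower bound on $p$ in (5) finishes the proof. ∎

### 5.3 Completing the Proof

Suppose $\alpha\le1/10$ and $d\ge k/\alpha^2$, and set $D=\lfloor d/(2k)\rfloor$. Then $D\ge d/(4k)$, which is at least $(2\alpha)^{-2}$ and at least $\sqrt{d/k}$. By Theorem 5, any entrywise $2\alpha$-approximation of the $k$-set membership matrix on at least $d/2$ items has rank at least
$$\frac{k\log(d/k)}{416\,\alpha^2\log(1/\alpha)}. \tag{8}$$

*Proof of Theorem 3.* Let $\mathcal V_0$ consist of the indicator vectors of the $k$-subsets of $[d]$. Averaging Lemma 12 over $x$ gives a client $i$ with $\frac1d\sum_xa_i(x)\le\alpha$. By Markov's inequality, the set $X=\{x:a_i(x)\le2\alpha\}$ has at least $d/2$ elements.

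For each $x\in X$, choose $\phi_x\in F_i$ attaining $a_i(x)$. The matrix $B_{S,x}=\phi_x(\mathbf 1_S)$ approximates the membership matrix on $X$ to within $2\alpha$. Its rank is at most $\dim F_i\le2^{b+1}$. Now apply (8). ∎

*Proof of Corollary 4.* When $d\ge k^2$, we have $\log(d/k)\ge\frac14\log 2d$. Theorem 3 then gives the lower bound, since $4000<2^{12}$. For the upper bound, apply Theorem 1 with the least $b$ such that $2^b\ge324\,k\log(2d)/\alpha^2$. ∎

# Appendices

## A Additional Preliminaries

The first two facts are standard; see [5].

**Fact A.1 (Hoeffding and Bernstein maximal inequalities).** Let $Y_1,\dots,Y_n\in\mathbb R^d$ be independent, with $|Y_{i,x}|\le G$ and $\mathbf EY_{i,x}^2\le V$. Then
$$\mathbf E\Big\|\frac1n\sum_i(Y_i-\mathbf EY_i)\Big\|_\infty\le\min\left\{G\sqrt{\frac{2\log2d}n},\ \sqrt{\frac{2V\log2d}n}+\frac{G\log2d}n\right\}.$$

**Fact A.2 (Symmetrization and contraction).** Let $s,s_1,\dots,s_m$ be i.i.d. bounded random vectors, let $\xi_j$ be independent uniform signs, and let $K\subset\mathbb R^d$ be bounded. Then
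$$\mathbf E\sup_{y\in K}\Big(\mathbf E_s|\langle s,y\rangle|-\frac1m\sum_j|\langle s_j,y\rangle|\Big)\le2\,\mathbf E\sup_{y\in K}\frac1m\sum_j\xi_j\langle s_j,y\rangle .$$

**Fact A.3 (Duality).** For a vector $v$ and a subspace $E$ of a finite-dimensional real coordinate space,
$$\min_{w\in E}\|v-w\|_\infty=\max\{\langle v,y\rangle:\ y\in E^\perp,\ \|y\|_1\le1\}.$$

**Fact A.4.** Every real square matrix $C$ satisfies $(\operatorname{tr}C)^2\le\operatorname{rank}(C)\,\|C\|_F^2$. To see this, bound $|\operatorname{tr}C|$ by the sum of the singular values and apply Cauchy–Schwarz.

## B Additional Details of the Upper Bound

We construct the families required by Lemma 11, which proves Theorem 2.

**Signs.** Let $Q$ be the least power of two with $Q\ge\Lambda/\alpha_0$. Since $Q^\Lambda\ge d$, we can identify the items $x\in[d]$ with distinct polynomials $P_x$ over $\mathbb F_Q$ of degree less than $\Lambda$. For $(t,u)\in\mathbb F_Q^2$, put
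$$s_{t,u}(x)=(-1)^{\langle u,P_x(t)\rangle},$$
using the inner product of binary representations. For $x\ne y$, the correlation $\gamma(x,y)$ is the fraction of points at which $P_x$ and $P_y$ agree. This is at most $\Lambda/Q\le\alpha_0$. So (3) holds with
$$J=Q^2\le\frac{4\Lambda^2N}{k\log 2d}.$$

**Bins for part (a).** Let $R$ and $\Delta$ be the least powers of two with $R\ge64k$ and $\Delta\ge\log_2(2d)$. Draw $h_1,\dots,h_\Delta$ independently from a $k$-wise independent family. Truncated random polynomials over a binary field give such functions, with $O(k\log^2d)$ bits of description in total.

Fix a set $S$ of size $\ell\le k$, and reveal its $\Delta\ell$ pairs $(t,h_t(x))$ one at a time. Each repeats an earlier pair with conditional probability at most $k/R\le1/64$. If (2) fails for $S$, more than half of the pairs are repeats. This has probability at most
$$2^{\Delta\ell}\,64^{-\Delta\ell/2}=4^{-\Delta\ell}\le(2d)^{-2\ell}.$$
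By a union bound, (2) holds for all $S$ except with probability $\sum_{\ell\ge1}(4d)^{-\ell}<1/d$. Fix a successful choice as the table. Then $\Delta RJ=O(N\Lambda^2)$, which gives the length in (a).

**Bins for part (b).** Keep $R$, and let $Q'$ be the least power of two with $Q'\ge R\lceil\log_2d\rceil$. Let $P'_x$ be the polynomial over $\mathbb F_{Q'}$ whose coefficients are the bits of $x-1$. For $(t,u)\in\mathbb F_{Q'}^2$, let $h_{t,u}(x)$ be the first $\log_2R$ bits of $uP'_x(t)$. Thus $\Delta=(Q')^2=O(k^2\log^2d)$.

Two distinct items collide under at most a fraction $\lceil\log_2d\rceil/Q'+1/R\le2/R$ of these functions. The union in (2) therefore has size at least $\Delta|S|(1-2k/R)\ge\Delta|S|/2$.

Since $\Lambda\le\lceil\log_2d\rceil$, we get $\Delta RJ=O(Nk^2\log^3d)$. Also $\alpha_0\le1/2$ implies $k\log2d\le N/4$. Together these give the length in (b).

**Bins for part (c).** For $k=1$, the choice $\Delta=2$ and $R=1$ satisfies (2). Then $\Delta RJ=O(\Lambda^2N/\log2d)$.

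In all three cases $\Delta=\mathrm{poly}(k,\log d)$, and each bin or sign function can be evaluated in time $\mathrm{poly}(k,\log d,\log N)$. This gives the stated running times. ∎

## C Consequences of the Lower Bound

We have $\sup_{v\in\mathcal V}\langle v,y\rangle=\|y\|_{(k)}$. So by Fact A.3, every matrix $A$ with row space $E$ satisfies
$$\sup_{v\in\mathcal V}\ \min_{w\in E}\|v-w\|_\infty=\sup\{\|y\|_{(k)}:\ Ay=0,\ \|y\|_1\le1\}. \tag{9}$$

*Proof of Corollary 6.* (a) For each query, the acceptance probability of a one-probe algorithm is an affine function of the $r$ stored bits. The matrix of acceptance probabilities thus has rank at most $r+1$, and it approximates the membership matrix to within $\alpha$. Apply (8).

(b) The guarantee at $y=0$ forces $\mathrm{Dec}(0)=0$. Every $y\in\ker A$ therefore satisfies
$$\|y\|_1\le(1+\alpha)\big(\|y\|_1-\|y\|_{(k)}\big),$$
which implies $\|y\|_{(k)}\le\alpha\|y\|_1$. By (9), the indicator of every $k$-set is within $\alpha$ of the row space of $A$. The approximating vectors form a matrix of rank at most $r$, and (8) applies. ∎

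*Proof of Theorem 7.* For the lower bound, suppose a mechanism with common randomizer $q$ has error $\alpha$. Take $\mathcal V_0=\mathcal V\cap\{-1,0,1\}^d$. All clients have the same space $F_i$, so Lemma 12, whose proof places no restriction on $\alpha$, gives $a_i(x)\le\alpha$ for every $x$. The functions $q(\tau,\cdot)$ sum to $1$, so they span $F_i$. Hence there are $g_1,\dots,g_M\in\mathbb R^d$ such that
$$\Big\|\sum_\tau q(\tau,v)\,g_\tau-v\Big\|_\infty\le\alpha\qquad\text{for all }v\in\mathcal V_0 .$$

The vector $\frac12\sum_\tau\big(q(\tau,v)-q(\tau,-v)\big)g_\tau$ is then also within $\alpha$ of $v$. It lies in the span $E$ of the differences $g_\tau-g_1$, which has dimension at most $M-1$. Since $\mathcal V$ is contained in the convex hull of $\mathcal V_0$, all of $\mathcal V$ is within $\alpha$ of $E$. By (9), $\alpha\ge\kappa(M-1)$.

For the upper bound, take any subspace $E$ of dimension at most $M-1$. Let $w(v)\in E$ be a nearest point to $v$ in $L_\infty$. Choose $g_1,\dots,g_M$ that span $E$ and sum to zero. Then there is a linear map $c:E\to\mathbb R^M$ with
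$$\sum_\tau c_\tau(w)=0\qquad\text{and}\qquad\sum_\tau c_\tau(w)\,g_\tau=w .$$

The points $w(v)$ form a bounded set. So for small enough $\theta>0$,
$$q(\tau,v)=\frac1M+\theta\,c_\tau(w(v))$$
defines an $\epsilon$-LDP randomizer. The server averages $g_\tau/\theta$ over the reports. Its estimate has mean $\frac1n\sum_iw(v_i)$, and its expected $L_\infty$ deviation from that mean tends to zero uniformly in the inputs. The limiting error is therefore at most the quantity in (9). Taking the infimum over $E$ completes the proof. ∎
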